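# How Often Must Layer-wise Compression Be Re-measured? A $\sqrt{\log\kappa}$ Law for Weakly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise adaptive gradient compression selects per-layer compression levels under an error budget, and each selection requires a costly measurement. Recent experiments suggest that selections can be rare. We determine how rare when the gradient $L_2$ budget must hold at every step, up to a relative tolerance $\theta$. Let the objective be $\beta$-smooth with curvature at least $-\gamma$, let $\tau$ be the sum of the step sizes, and let the gradient norm fall by at most a factor $e^\Lambda$, with $\Lambda\ge1$. Put $\Gamma=\Lambda+\gamma\tau$ and $\kappa=\beta\tau/\Gamma$.

For error-feedback SGD with bounded stochastic gradients and top-$k$ or exact low-rank compression, $O(\theta^{-2}\Gamma\sqrt{\log(2+\kappa)})$ selections suffice to match the communication cost of the optimal profile at every step. This requires that the gradient stays well above the noise floor and that its direction can be monitored. For top-$k$ with small steps, $\theta\le1/40$ and $\kappa\ge10^4\theta^{-4}$, we prove a matching lower bound. An online rule that respects the budget with a small constant fraction of these selections can be forced to communicate arbitrarily many times more than necessary.

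## 1 Introduction

Layer-wise adaptive schemes choose a *compression profile*, one configuration per layer, by minimizing communication under an error budget (Alimohammadi et al., 2024). A selection compresses every layer under every candidate configuration and then solves a knapsack problem. GenComp (Anonymous, 2027) treats the frequency of this measurement as a design choice. Its authors observe that profiles selected with the gradient $L_2$ error hardly move during training, and that a single selection often performs as well as cyclic selection. Their convergence theorem applies to any contracting profile, so it neither explains this observation nor limits it.

We ask how far the number of selections can be reduced. A profile becomes stale when the gradient changes direction, so the question is how often the gradient can turn. Smoothness alone allows order $\beta\tau/\theta$ turns of size $\theta$. For gradient descent on a convex function, co-coercivity and Cauchy–Schwarz give order $\theta^{-1}\Lambda\sqrt\kappa$. We show that the true dependence on $\kappa$ is $\sqrt{\log\kappa}$.

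We make four contributions. **1)** We prove a dimension-free bound of $O(\theta^{-2}\Gamma\sqrt{\log(2+\kappa)})$ on the number of turns of gradient descent with small steps and small relative errors. For exact gradient descent on a convex function, it holds for every step size up to $1/\beta$. **2)** We transfer the bound to error-feedback SGD above its noise floor, where a simple trigger attains it. **3)** We prove a matching lower bound for top-$k$ with small steps, $\theta\le1/40$ and $\kappa\ge10^4\theta^{-4}$. It needs only two layers if communication is compared step by step. With many layers, it also holds for the total communication of any randomized online rule. **4)** Under the step-by-step comparison, we show that a schedule fixed in advance needs $\Omega(\theta\beta\tau)$ selections, even for convex objectives.

## 2 Related Work

**Scheduling compression.** L-GreCo (Alimohammadi et al., 2024) re-selects cyclically, and GenComp adds one-shot selection. Accordion (Agarwal et al., 2021) switches compression levels according to changes in the gradient norm. LAG (Chen et al., 2018) uses a trigger to reuse stale gradients. Lower bounds for compressed optimization concern rounds or convergence rates (Huang et al., 2022; Berg Thomsen et al., 2026). We know of no earlier lower bound on the number of profile selections.

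**Geometry of gradient trajectories.** The closest mathematical work is that of Gupta et al. (2021), who bound the length of the path of the *iterates*. For quadratics they obtain the square root of the logarithm of the condition number. We count turns of the *gradient*, and our logarithmic factor is absent for quadratics. Daniilidis et al. (2010) construct convex gradient flows that spiral forever. Barzilai et al. (2025) study when the gradient norm is monotone. Our count is modeled on jump inequalities for martingales (Lépingle, 1976).

**Techniques.** We borrow the virtual iterates of Stich et al. (2018) and Karimireddy et al. (2019), and the suffix averages of Shamir & Zhang (2013). Maxima of affine functions, smoothed or not, are standard hard instances (Guzmán & Nemirovski, 2015; Harvey et al., 2019).

## 3 Problem Setup and Profile Accuracy

Let $\mathcal F(\beta,\gamma)$, with $0\le\gamma\le\beta$, be the class of functions $f$ with $\beta$-Lipschitz gradient for which $f+\frac\gamma2\|\cdot\|^2$ is convex. The parameters are split into $L$ layers. A profile $\mathbf c$ specifies a compressor $S_{\mathbf c}$ of cost $\omega(\mathbf c)$, which applies top-$k$ or a truncated SVD to each layer. With $P$ workers, stochastic gradients $G_t^p$ and $m_0^p=0$, error-feedback SGD runs for $0\le t<T$:

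$$x_{t+1}=x_t-\frac1P\sum_pS_{\mathbf c_t}(m_t^p+\alpha G_t^p),\qquad m_{t+1}^p=m_t^p+\alpha G_t^p-S_{\mathbf c_t}(m_t^p+\alpha G_t^p).$$

Let $E(\mathbf c,g)=\|g-S_{\mathbf c}(g)\|$. Its square is the sum of the layer-wise errors used by L-GreCo. Given a reference profile $\mathbf c_{\rm ref}$, define

$$X(\mathbf c,g)=\frac{E(\mathbf c,g)-E(\mathbf c_{\rm ref},g)}{\|g\|},\qquad \mathrm{OPT}_t=\min\{\omega(\mathbf c):X(\mathbf c,\nabla f(x_t))\le0\}.$$

Thus $\mathrm{OPT}_t$ is the value of GenComp's selection problem with this error measure at the current iterate. Since $E(\mathbf c,\cdot)$ is the distance to a cone, it is positively homogeneous and 1-Lipschitz. Hence $X$ depends only on $\operatorname{dir}(g)=g/\|g\|$, and it is 2-Lipschitz in this direction.

**Definition.** Step $t$ is *$\theta$-feasible* if $X(\mathbf c_t,\nabla f(x_t))\le\theta$. It is *$(\theta,R)$-accurate* if also $\omega(\mathbf c_t)\le R\cdot\mathrm{OPT}_t$. A selection rule is *online* if $\mathbf c_t$ is a function of $\nabla f(x_0),\dots,\nabla f(x_t)$ and private randomness.

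Throughout, $\theta\in(0,1]$, $\Lambda\ge1$, and

$$\tau=\alpha T,\qquad\Gamma=\Lambda+\gamma\tau,\qquad\kappa=\beta\tau/\Gamma,\qquad N^\star=\theta^{-2}\,\Gamma\sqrt{\log(2+\kappa)}.$$

The letter $C$ denotes positive universal constants.

## 4 Triggered Profile Selection

The rule below uses estimates $\hat g_t$ with $\|\hat g_t-\nabla f(x_t)\|\le\frac\theta{64}\|\nabla f(x_t)\|$. If the workers sample from the same distribution, one worker can form them by averaging its recent gradients after a warm-up (Remark A.2).

**Algorithm 1.** Make a selection at step $0$. If the last selection was at step $s$, make the next at the first $t$ with $\|\operatorname{dir}(\hat g_t)-\operatorname{dir}(\hat g_s)\|>\theta/8$. A selection at step $t$ returns the cheapest profile with $X(\mathbf c,\hat g_t)\le\theta/2$.

Between selections, the rule only evaluates an angle. It builds no error table.

## 5 Theoretical Guarantees and Lower Bounds

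**Gradients turn rarely.** The following result involves no compression.

**Theorem 1 (Turning bound).** *Let $f\in\mathcal F(\beta,\gamma)$ and $y_{t+1}=y_t-\alpha(g_t+e_t)$, where $g_t=\nabla f(y_t)$ and $\|g_t\|\ge e^{-\Lambda}\|g_0\|>0$ for $0\le t<T$. Assume one of the following.*

1. *$\|e_t\|\le\rho\|g_t\|$ for all $t$, where $\alpha\beta\le\rho$ and $\rho(1+\log T)\le(\theta/25)^2$.*
2. *$\gamma=0$, all $e_t=0$, and $\alpha\le1/\beta$.*

*Then $\{0,\dots,T-1\}$ splits into at most $CN^\star$ intervals, on each of which $\operatorname{dir}(g_t)$ has diameter at most $\theta$.*

In case 2, the proof starts from the inequality

$$\sum_{u=s}^t\|g_u-g_s\|^2\le\sum_{u=s}^t\big(\|g_s\|^2-\|g_u\|^2\big).$$

On average, the gradient cannot move without shrinking. This explains, in the convex case, why a profile stays useful while the gradient norm changes little.

For convex quadratics the inequality holds term by term, because each eigencomponent shrinks without changing sign. Then $O(\theta^{-2}\Lambda)$ intervals suffice. For general convex functions, the price of passing from averages to individual steps is $\sqrt{\log\kappa}$.

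**Few selections suffice.** We assume the following.

**Assumption.** Conditionally on the past, $\frac1P\sum_pG_t^p$ has mean $\nabla f(x_t)$. Almost surely, $\|G_t^{p,(\ell)}\|^2\le M^{(\ell)}$ for each worker $p$ and layer $\ell$. Every compressor available for layer $\ell$ satisfies $\|v-S(v)\|^2\le(1-1/c^{(\ell)})\|v\|^2$.

For $p_0\in(0,1)$, put $M=\sum_\ell M^{(\ell)}$ and $\iota=\log(2T/p_0)$. Define the noise floor

$$\nu=\alpha\beta\Big(\sum_\ell (c^{(\ell)})^2M^{(\ell)}\Big)^{1/2}+(\alpha\beta M\iota)^{1/2}.$$

Up to constants and $\iota$, $\nu^2$ is the sum of the last two terms in Theorem 4 of Anonymous (2027). We do not need that theorem's assumption relating local and global compression.

**Theorem 2 (Upper bound).** *Let $f\in\mathcal F(\beta,\gamma)$ and $\epsilon=e^{-\Lambda}\|\nabla f(x_0)\|>0$. Suppose that the Assumption holds and $\nu(1+\log T)\le10^{-7}\theta^2\epsilon$. Consider the steps before $\|\nabla f(x_t)\|$ first falls below $\epsilon$. Under Algorithm 1, all these steps are $(\theta,1)$-accurate. With probability at least $1-p_0$, they contain at most $CN^\star$ selections.*

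**Fewer selections do not suffice.** The lower bounds use one worker, exact gradients and layer-wise top-$k$. A profile keeps $k_\ell\ge1$ entries in layer $\ell$ and costs $\sum_\ell k_\ell$. The reference is uniform, and $d$ denotes the layer size of the instance.

**Theorem 3 (Lower bound).** *Fix $\beta,\gamma,\tau,\Lambda$, $R\ge1$ and $\theta\le1/40$ with $\theta^3\kappa\ge10^4$. There is an integer*

$$N\ge C^{-1}\theta^{-2}\,\Gamma\sqrt{\log(\theta^3\kappa)}$$

*and there are the following instances in $\mathcal F(\beta,\gamma)$. The claims hold for every step size $\alpha=\tau/T\le1/(\beta d)$, and the gradient norm starts at $1$ and stays in $[e^{-\Lambda},1]$.*

*(a) There is a two-layer instance on which every profile sequence that makes all steps $(\theta,R)$-accurate changes at least $N$ times. The sequence may be chosen with full knowledge of $f$.*

*(b) There is a random instance with $O(R\beta\tau)$ layers such that, for every online rule, with probability at least $0.9$ one of the following occurs:*

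- *some step is not $\theta$-feasible;*
- *$\sum_t\omega(\mathbf c_t)>R\sum_t\mathrm{OPT}_t$;*
- *the profile changes at least $N/2$ times.*

If $\kappa\ge10^4\theta^{-4}$, then $\theta^3\kappa\ge\kappa^{1/4}$, and so $N\ge N^\star/C$. The instances satisfy the hypotheses of Theorem 2 once $\alpha$ is small enough. In this range the worst-case number of selections is therefore $\Theta(N^\star)$, and allowing any fixed factor $R$ of extra communication does not change its order. The same construction shows that Theorem 1 is sharp in this range (Appendix B.3).

In the hard instance, the gradient stays within $O(\theta)$ of a fixed direction while a small component visits $J$ locations in turn. This takes $2J^2$ moves of size $O(\theta/J)$, each lasting half as long as the previous one. With these durations, convexity charges only the *squared* size of each move, so the gradient norm falls by a fraction $O(\theta^2)$ in total. Smoothness permits about $\log\kappa$ halvings, which gives $J\asymp\sqrt{\log\kappa}$. The pattern is repeated order $\theta^{-2}\Gamma$ times.

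**Corollary 4 (Fixed schedules).** *(a) Under the hypotheses of Theorem 2, replace the trigger by a selection every $\Delta$ steps. With probability at least $1-p_0$, all but $C\Delta N^\star$ of the steps considered there are $(\theta,1)$-accurate.*

*(b) Let $\theta\le1/40$, $R\ge1$ and $\alpha\le1/(\beta\lceil3R\rceil)$. Fix in advance at most $10^{-6}\theta\beta\tau$ selection steps, including step $0$. There is a convex $\beta$-smooth two-layer top-$k$ instance, with $\Lambda=1$, on which some step is not $(\theta,R)$-accurate, whichever profiles are selected.*

For example, take convex objectives, fixed $\theta$ and $\Lambda$, and the step size $\alpha\propto T^{-1/2}$ analyzed for GenComp. Accuracy at every step then takes $\Theta(\sqrt{\log T})$ triggered selections in the worst case, but $\Omega(\sqrt T)$ scheduled ones.

## 6 Limitations, Future Work and Conclusion

Our criterion is the gradient $L_2$ selection problem, not the final loss. We do not treat activation-based budgets or momentum, and we do not charge for monitoring the gradient direction. The bounds match only for large $\kappa$. Since $\kappa\le\beta/\gamma$, this requires the negative curvature to be much weaker than the positive curvature. It remains open how many turns are possible close to the noise floor.

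Within these limits, one-shot selection cannot be made reliable at every step, even on convex problems where the gradient norm falls by only a constant factor. A trigger comes close to it, and no rule improves on the trigger's worst-case count by more than a constant factor.

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Put $\zeta=(\theta/25)^2$ and $h=\lceil\zeta/(\alpha\beta)\rceil$. We split time into *blocks*, the first starting at $0$. If a block starts at $s_0$, the next starts at the first $t\in(s_0,T)$ with

$$\|g_t\|^2\le e^{-\zeta}\|g_{s_0}\|^2\quad\text{(a drop)}\qquad\text{or}\qquad\alpha\gamma(t-s_0)\ge\zeta\quad\text{(a timeout)}.$$

**Lemma A.1.** *On a block starting at $s_0$, and at the start of the next block, $\|g_t\|^2\le(1+54\zeta)\|g_{s_0}\|^2$. A block of $n^*$ steps splits into at most $3\sqrt{1+\log(1+n^*/h)}$ intervals on which $\operatorname{dir}(g_t)$ has diameter at most $\theta$.*

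*Proof.* Rescale so that $\|g_{s_0}\|=1$. We first treat case 1.

Fix $t$ in the block or at the start of the next, and put $\bar n=t-s_0+1$. Since $\alpha\gamma\le\rho\le\zeta$, we have $\alpha\gamma\bar n\le3\zeta$. Suppose that $\|g_u\|^2\le2$ for $s_0\le u\le t$. Then $v_u=g_u+e_u$ has norm at most $3/2$.

*An averaged inequality.* Let $1\le n\le\bar n$ and $s=t-n+1$. Smoothness and weak convexity give

$$-\alpha\sum_{u=s}^t\langle g_s,v_u\rangle-\tfrac98\gamma\alpha^2n^2\;\le\; f(y_{t+1})-f(y_s)\;\le\;-\alpha\sum_{u=s}^t\langle g_u,v_u\rangle+\tfrac98\beta\alpha^2n.$$

Also $|\langle g_u-g_s,e_u\rangle|\le4\rho$. Therefore

$$\frac2n\sum_{u=s}^t\langle g_u-g_s,g_u\rangle\le\eta_n:=11\rho+3\alpha\gamma n\le20\zeta.\tag{1}$$

Define the suffix averages $\bar g_n=\frac1n\sum_{u=s}^tg_u$ and $\phi_n=\frac1n\sum_{u=s}^t\|g_u\|^2$. We have $2\langle g_u-g_s,g_u\rangle=\|g_u-g_s\|^2+\|g_u\|^2-\|g_s\|^2$. With Jensen's inequality, (1) yields

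$$\|g_s-\bar g_n\|^2\le\|g_s\|^2-\phi_n+\eta_n.\tag{2}$$

*Telescoping.* For $n\ge2$,

$$g_s-\bar g_n=(n-1)(\bar g_n-\bar g_{n-1}),\qquad\|g_s\|^2-\phi_n=(n-1)(\phi_n-\phi_{n-1}).$$

Substituting in (2) gives

$$(n-1)\|\bar g_n-\bar g_{n-1}\|^2\le\phi_n-\phi_{n-1}+\frac{\eta_n}{n-1}.\tag{3}$$

Among the last $h$ indices in $[s_0,t]$, any two gradients differ by at most $\frac32\alpha\beta(h-1)\le\frac32\zeta$. If $\bar n\le h$, this already gives $\|g_t\|^2\le1+54\zeta$.

Otherwise it gives $\phi_h\ge\|g_t\|^2-5\zeta$, while (2) with $n=\bar n$ gives $\phi_{\bar n}\le1+20\zeta$. Put

$$H=\sum_{n=h+1}^{\bar n}\frac1{n-1}\le1+\log(\bar n/h).$$

Then $\sum_{n=h+1}^{\bar n}\eta_n/(n-1)\le11\rho H+6\alpha\gamma\bar n\le29\zeta$. Summing (3),

$$\sum_{n=h+1}^{\bar n}(n-1)\|\bar g_n-\bar g_{n-1}\|^2\le1+54\zeta-\|g_t\|^2.\tag{4}$$

So again $\|g_t\|^2\le1+54\zeta$. Since $\|g_{t+1}\|\le\|g_t\|+\frac32\zeta$, the supposition extends to $t+1$. The first claim follows by induction.

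*Splitting the block.* Let $t$ be the last index of the block, so $\bar n=n^*$. All squared gradient norms in the block lie in $[1-\zeta,1+54\zeta]$. If $n^*\le h$, one interval suffices.

Otherwise, (4) and Cauchy–Schwarz show that the polygon $\bar g_h,\dots,\bar g_{n^*}$ has length at most $\sqrt{55\zeta H}$. Hence $\{h,\dots,n^*\}$ splits into at most $1+\sqrt H$ intervals on which $\bar g_n$ has diameter at most $\sqrt{55\zeta}$. By (2), $\|g_s-\bar g_n\|^2\le75\zeta$. On each corresponding interval of steps, the gradients therefore have diameter at most $(\sqrt{55}+2\sqrt{75})\sqrt\zeta<24.8\sqrt\zeta$. The last $h-1$ steps form one further interval. Finally,

$$\|\operatorname{dir}(a)-\operatorname{dir}(b)\|^2\le\frac{\|a-b\|^2}{\|a\|\,\|b\|},$$

so the directions have diameter at most $25\sqrt\zeta=\theta$.

*Case 2.* For convex $\beta$-smooth $f$ and $\alpha\le1/\beta$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\alpha2\|\nabla f(x)-\nabla f(y)\|^2$$

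(Nesterov, 2004, Theorem 2.1.5). Applied to consecutive iterates and to $y_s,y_t$, this gives

$$f(y_u)-f(y_{u+1})\ge\tfrac\alpha2(\|g_u\|^2+\|g_{u+1}\|^2),\qquad f(y_s)-f(y_t)\le\alpha\sum_{u=s}^{t-1}\langle g_s,g_u\rangle-\tfrac\alpha2\|g_t-g_s\|^2.$$

Summing the first inequality over $s\le u<t$ and comparing with the second proves (1) with $\eta_n=0$. Taking $t=s+1$ shows that the norms are nonincreasing, so the supposition $\|g_u\|^2\le2$ holds automatically. The rest of the proof is unchanged. $\square$

There are at most $\gamma\tau/\zeta$ timeouts. From the start of one block to the next, a timeout multiplies $\|g\|^2$ by at most $e^{54\zeta}$, and a drop multiplies it by at most $e^{-\zeta}$. So there are at most $(2\Lambda+54\gamma\tau)/\zeta$ drops, and at most $\bar B=\lfloor56\Gamma/\zeta\rfloor$ blocks.

Pad with empty blocks to get exactly $\bar B$. By Lemma A.1 and concavity, the number of intervals is at most

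$$3\bar B\sqrt{1+\log\big(1+T/(h\bar B)\big)}.$$

Since $T/(h\bar B)\le\kappa$, this is at most $CN^\star$. $\square$

### A.2 Proof of Theorem 2 and Corollary 4(a)

*Accuracy.* We have $\|\operatorname{dir}(\hat g_t)-\operatorname{dir}(\nabla f(x_t))\|\le\theta/32$. If $s$ is the latest selection step, then $\operatorname{dir}(\nabla f(x_t))$ is within $\theta/4$ of $\operatorname{dir}(\hat g_s)$. Thus

$$|X(\mathbf c,\nabla f(x_t))-X(\mathbf c,\hat g_s)|\le\theta/2\quad\text{for every }\mathbf c.$$

The selected profile is therefore $\theta$-feasible. The profile attaining $\mathrm{OPT}_t$ was a candidate at step $s$, so $\omega(\mathbf c_t)\le\mathrm{OPT}_t$.

*Reduction to inexact gradient descent.* Contraction gives

$$\|m_{t+1}^{p,(\ell)}\|\le\Big(1-\frac1{2c^{(\ell)}}\Big)\Big(\|m_t^{p,(\ell)}\|+\alpha\sqrt{M^{(\ell)}}\Big).$$

By induction, $\|m_t^{p,(\ell)}\|\le2\alpha c^{(\ell)}\sqrt{M^{(\ell)}}$.

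Let $\bar m_t$ and $\bar G_t$ be the averages over workers, and put $\xi_t=\bar G_t-\nabla f(x_t)$. Define

$$z_0=0,\qquad z_{t+1}=(1-\alpha\beta)z_t+\alpha\xi_t,\qquad y_t=x_t-\bar m_t+z_t.$$

Substitution shows that $y_{t+1}=y_t-\alpha(\nabla f(x_t)+\beta z_t)$.

A sum of Hilbert-space martingale differences, with norms bounded by constants $b_u$, has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum b_u^2))$ (Pinelis, 1994, Theorem 3.5). For $z_t$, we have $\sum b_u^2\le4M\alpha/\beta$. So with probability at least $1-p_0$, $\beta\|z_t\|\le\sqrt{8\alpha\beta M\iota}$ for all $t<T$.

On this event, put $g_t=\nabla f(y_t)$. Then $\|g_t-\nabla f(x_t)\|\le3\nu$, and $y_{t+1}=y_t-\alpha(g_t+e_t)$ with $\|e_t\|\le6\nu$. On the steps considered, $\|g_t\|\ge\epsilon/2$.

Take $\rho=12\nu/\epsilon$. We have $\rho\ge\alpha\beta$ because $\epsilon\le\sqrt M$, and $\rho(1+\log T)\le(\theta/800)^2$. Apply Theorem 1 to these steps, with tolerance $\theta/32$ and with $\Lambda+1$ in place of $\Lambda$. Its bound increases with $\Gamma$ and with $\beta\tau$, so it gives at most $CN^\star$ intervals.

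*Counting.* The directions of $g_t$ and $\nabla f(x_t)$ differ by at most $6\nu/\epsilon\le\theta/64$. On each interval, $\operatorname{dir}(\hat g_t)$ therefore has diameter at most

$$\theta/32+2(\theta/64+\theta/32)=\theta/8.$$

No interval can contain two selections, which proves Theorem 2.

For Corollary 4(a), the accuracy argument applies to every period contained in one interval. At most $CN^\star$ periods are not so contained. $\square$

**Remark A.2.** Suppose that one worker's gradients are conditionally unbiased for $\nabla f(x_t)$. For $t\ge k_0=\lceil\theta/(1000\alpha\beta)\rceil$, let $\hat g_t$ be the mean of its previous $k_0$ gradients. By Pinelis's inequality, the noise in all these means is at most $\sqrt{8M\iota/k_0}\le90\nu/\sqrt\theta$, except with a further probability $p_0$. Since $\|g_{u+1}-g_u\|\le2\alpha\beta\|g_u\|$, the bias is at most

$$\big((1-2\alpha\beta)^{-k_0}-1\big)\|g_t\|+6\nu\le\theta\|g_t\|/400+6\nu.$$

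Thus $\hat g_t$ has the accuracy required in Section 4.

## B Proofs of the Lower Bounds

### B.1 One convex block

Put $\vartheta=2\theta\le1/20$. For an integer $J\ge1$, let

$$n=2J^2,\qquad\delta=\vartheta/J,\qquad w=\sqrt{1-20\vartheta^2}.$$

Then $w>0.97$ and $1-w\le-\log w\le11\vartheta^2$.

We work in $\mathbb R\times\mathbb R^J$. The first coordinate is the *clock*, and the others are *pulses*, with basis $e_1,\dots,e_J$. For $i=2J(j-1)+r$ with $1\le j\le J$ and $0\le r<2J$, define

$$u_i=\vartheta\Big(1-\frac{|r-J|}J\Big)e_j,\qquad w_i=\sqrt{1-8\delta^2i-\|u_i\|^2},\qquad v_i=(w_i,u_i).$$

Set $v_n=(w,0)$. For $i<n$, we have $\|v_i\|^2=1-8\delta^2i$ and $w_i^2\ge1-17\vartheta^2$. Consecutive $u_i$ differ by $\delta$, and consecutive $w_i$ differ by at most $(8\delta^2+2\vartheta\delta)/1.9\le\delta$. Hence $\|v_i-v_k\|^2\le2\delta^2(k-i)^2$ for $i,k<n$. The set $\{v_0,\dots,v_n\}$ has diameter at most $2\vartheta$.

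Let

$$b_{ik}=\langle v_i-v_k,v_k\rangle=\tfrac12\big(\|v_i\|^2-\|v_k\|^2-\|v_i-v_k\|^2\big).$$

The estimates above give

$$\begin{aligned}
b_{ik}&\le-4\delta^2&&(k<i),\\
b_{i,i+r}&\ge\delta^2r(4-r)&&(i<i+r<n),\\
b_{in}&=(w_i-w)w\ge\delta^2&&(i<n).
\end{aligned}\tag{5}$$

Let $I_0=(-\infty,0]$, $I_i=[1-2^{1-i},1-2^{-i}]$ for $0<i<n$, and $I_n=[1-2^{1-n},\infty)$. Define a path by $Y(0)=0$ and $Y'(\lambda)=v_i$ on $I_i$.

Let $A_i$ be affine with gradient $-v_i$. Choose the constants so that $A_0(0)=0$ and $A_i=A_{i+1}$ at the point where $Y$ passes from $I_i$ to $I_{i+1}$. Put

$$F=\max_iA_i,\qquad\mu=\vartheta\,2^{-n}/(4J^2).$$

**Lemma B.1.** *We have $-Y'(\lambda)\in\partial F(Y(\lambda))$ wherever $Y'$ exists. If $\|Z-Y(\lambda)\|<\mu$ and $A_i(Z)=F(Z)$, then $\operatorname{dist}(\lambda,I_i)<2^{-n-1}$.*

*Proof.* For $\lambda\in I_k$, put $D_i(\lambda)=(A_k-A_i)(Y(\lambda))$. This function is continuous, vanishes on $I_i$, and has slope $b_{ik}$ on $I_k$.

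By (5), $D_i(\lambda)\ge\delta^2\operatorname{dist}(\lambda,I_i)$ to the left of $I_i$ and on $I_{i+1}$. At the right endpoint of $I_{i+k}$, where $i<i+k<n$,

$$D_i\ge\delta^22^{-i}\sum_{r=1}^k2^{-r}r(4-r)\ge\tfrac32\delta^22^{-i}.$$

Indeed, these partial sums start at $3/2$, increase until $k=3$, and then decrease to the limit $2$. On $I_n$, the function $D_i$ increases for $i<n$. Altogether,

$$D_i(\lambda)\ge\delta^2\min\{\operatorname{dist}(\lambda,I_i),2^{-n}\}\ge0.$$

This proves the first claim. For the second, $A_k-A_i$ is $2\vartheta$-Lipschitz and nonpositive at $Z$. Hence $D_i(\lambda)<2\vartheta\mu=\delta^22^{-n-1}$. $\square$

Let $u_\infty$ be the pulse part of $Y(1)$. Lemma B.1 implies

$$F=A_0\text{ on }\{s<-\tfrac12,\ \|u\|<\mu\},\qquad F=A_n\text{ on }\{s>\tfrac32,\ \|u-u_\infty\|<\mu\}.\tag{6}$$

### B.2 Joining blocks and following the algorithm

We use two versions of the construction.

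- In the *convex version*, $q=w$ and $\chi=0$.
- In the *restoring version*, $q=1$, $\chi(0)=0$ and $\chi'(s)=-(1-w)\min\{(s-3)_+,1\}$. This concave term restores the gradient norm after each block.

Put $\hat F(s,u)=F(s,u)+\chi(s)$. For $b=1,\dots,B$, let $a_b=q^{b-1}$. Fix $s_1\ge1$ and set $s_{b+1}=s_b+5a_b+a_{b+1}$. On $\mathbb R\times(\mathbb R^J)^B$, define local coordinates $Z_b=(s-s_b,u^b)/a_b$ and

$$\Phi(s,u^1,\dots,u^B)=-s+\sum_ba_b^2(\hat F-A_0)(Z_b).$$

The concave terms curve on disjoint clock intervals, so $\Phi$ is $(q-w)$-weakly convex.

Let $\mathcal U_b$ be the open set where

- $Z_{b'}\in\{s>4,\ \|u-u_\infty\|<\mu\}$ for all $b'<b$, and
- $Z_{b'}\in\{s<-\frac12,\ \|u\|<\mu\}$ for all $b'>b$.

By (6) and the identity $-1+\sum_{b'<b}a_{b'}(1-q)=-a_b$,

$$\Phi=a_b^2\hat F(Z_b)+\text{const}\quad\text{on }\mathcal U_b.\tag{7}$$

Let $\varphi(z)=\min_{z'}\{\Phi(z')+\frac{\beta'}2\|z-z'\|^2\}$ be the Moreau envelope. We use the following standard facts (see Rockafellar & Wets, 1998). For $\beta'\ge2(q-w)$, the inner problem is strongly convex, its minimizer $z^+$ satisfies $\nabla\varphi(z)=\beta'(z-z^+)\in\partial\Phi(z^+)$, and $\varphi\in\mathcal F(\beta',2(q-w))$.

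Let $U$ map the clock to one coordinate vector, and each of the $N=BJ$ pulses to the normalized indicator of $K$ coordinates, all with disjoint supports. Number the pulses block by block. We run error feedback on $f(x)=\varphi(U^\top x)$ from $x_0=0$, with step size $\alpha'$ and layers of size at most $d$. Assume

$$\beta'\ge2800J^416^{J^2}/\vartheta,\qquad\alpha'\beta'd\le1.\tag{8}$$

With $\varrho=7/\beta'$, the first condition gives $\varrho+4\sqrt{\vartheta\varrho}<\mu$.

**Lemma B.2.** *Under (8), the following hold for every sequence of top-$k$ profiles.*

1. *Each gradient involves only the clock and at most one pulse. Its norm lies in $[wa_B,1]$, and the initial norm is $1$.*
2. *For each pulse $j$, there is a run $W_j$ of at least $1/(\alpha'\beta')$ consecutive steps on which the component along pulse $j$ has norm at least $\vartheta\|\nabla f(x_t)\|$. No later pulse is involved up to the end of $W_j$.*
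3. *Until time $\alpha't=s_1-1$, and at some step between any two consecutive runs, the gradient involves only the clock. All runs end before time $s_1-1+7B$.*

*Proof.* Put $\tilde z_t=U^\top(x_t-m_t)$, so that $\tilde z_{t+1}=\tilde z_t-\alpha'\nabla\varphi(U^\top x_t)$. *Stage $b$* consists of the steps at which $\tilde Z_t=Z_b(\tilde z_t)$ has clock in $[-1,5)$. Stage 1 also includes smaller clock values, and stage $B$ includes larger ones.

We prove by induction on $t$ that, during stage $b$:

- $\|m_t\|\le4\alpha'da_b$;
- the gradient equals $-a_bV_t$ in the clock and the pulses of block $b$, and vanishes elsewhere;
- $V_t$ has norm at most $1$ and clock component at least $w$;
- the tracking bound (9) below holds until ideal time $2$, after which the pulse coordinates of $\tilde Z_t$ are frozen.

The speed bounds imply that the passage from local clock $-1$ to $5$ takes between $5$ and $7$ time units.

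*The residual.* Since each layer keeps at least one entry,

$$\|m_{t+1}\|-2\alpha'da_b\le\Big(1-\frac1{2d}\Big)\big(\|m_t\|-2\alpha'da_b\big).$$

This preserves the bound within a stage. A completed stage has at least $2d$ steps, so it ends with $\|m_t\|\le3\alpha'da_b\le4\alpha'da_{b+1}$.

*Locality.* Let $z^+$ be the proximal point of $U^\top x_t$ for the function $a_b^2\hat F(Z_b)$, and put $Z_t^+=Z_b(z^+)$. This function is $2a_b$-Lipschitz. Together with the residual bound, this gives $\|Z_t^+-\tilde Z_t\|\le6/\beta'$. In particular, $z^+$ meets the clock conditions of $\mathcal U_b$.

In the pulses of other blocks, $z^+$ agrees with $U^\top x_t$. For later blocks these coordinates are zero. For an earlier block $b'$, the local pulse part of $\tilde z_t$ is frozen within $4\sqrt{\vartheta\varrho}$ of $u_\infty$. The residual entries of that block receive no further gradient, and top-$k$ can only keep or erase them. Their norm thus remains at most $4a_{b'}/\beta'$.

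Hence $z^+\in\mathcal U_b$. By (7), $z^+$ is a local minimizer of the proximal problem for $\Phi$, and therefore its global minimizer. The gradient has the stated form, with

$$-V_t\in\partial\hat F(Z_t^+),\qquad\tilde Z_{t+1}=\tilde Z_t+\alpha'V_t.$$

*Tracking.* Before the clock reaches $-1$ in stage 1, (6) gives $V_t=v_0$. At the first step $t_b$ of stage $b$ with clock at least $-1$, we have $\tilde Z_{t_b}=Y(\lambda_0)$ for some $\lambda_0\in[-1,-1+2\alpha']$. Define the *ideal time* $\lambda_t=\lambda_0+\alpha'(t-t_b)$.

While $\lambda_t\le2$, the clock of $Z_t^+$ is below $3$. Thus $-V_t\in\partial F(Z_t^+)$, and $V_t$ is a convex combination of the $v_i$. Interpolate $\tilde Z$ linearly in ideal time. On $[\lambda_t,\lambda_{t+1}]$ it stays within $\varrho$ of $Z_t^+$.

Monotonicity of $\partial F$ gives $\langle Z_t^+-Y,V_t-Y'\rangle\le0$. Therefore, almost everywhere,

$$\frac{d}{d\lambda}\|\tilde Z-Y\|^2\le2\langle\tilde Z-Z_t^+,V_t-Y'\rangle\le4\vartheta\varrho.$$

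Up to and including the first step with $\lambda_t>2$, we obtain

$$\|\tilde Z_t-Y(\lambda_t)\|\le4\sqrt{\vartheta\varrho},\qquad\|Z_t^+-Y(\lambda_t)\|<\mu.\tag{9}$$

At that last step, the clock exceeds $1.8$. By (6), $V_t$ then involves only the clock, with speed $w-\chi'\in[w,1]$. This persists for the rest of the stage, because the clock increases and the pulse coordinates do not move. The induction is complete.

*Conclusions.* Each $I_i$ has length at least $2^{1-n}$. By (9) and Lemma B.1, $V_t$ combines at most two consecutive $v_i$ while $\lambda_t\le2$. This proves item 1.

For $0<i<n$, we have $V_t=v_i$ when $\lambda_t$ lies in the middle half of $I_i$, and no $v_k$ with $k>i$ has yet been used in that stage. The middle half has length at least $2^{-n}\ge2/\beta'$, so it contains at least $1/(\alpha'\beta')$ steps. The indices $i=(2j-1)J$ give item 2. The indices $i=2jJ<n$ and the steps $t_b$ give item 3. $\square$

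### B.3 Proof of Theorem 3 and Corollary 4(b)

**Parameters.** Set

$$B=\lfloor\Gamma/(400\vartheta^2)\rfloor\ge1,\qquad\sigma=\tau/(7B),\qquad\beta'=\beta\sigma,\qquad\alpha'=\alpha/\sigma,\qquad s_1=1.$$

Use the objective $\sigma f(x/\sigma)$. It is $\beta$-smooth, and its run with step size $\alpha$ has the gradients described in Lemma B.2.

We have $\beta'\ge\vartheta^2\kappa$. Let $J$ be the largest integer with $2800J^416^{J^2}\le\vartheta^3\kappa$. The hypothesis $\theta^3\kappa\ge10^4$ ensures $J\ge1$. Then (8) holds, and

$$N=BJ\ge C^{-1}\theta^{-2}\Gamma\sqrt{\log(\theta^3\kappa)}.$$

If $\Lambda\ge\gamma\tau$, use the convex version. Its gradient norms are at least $w^B\ge e^{-11\Gamma/400}\ge e^{-\Lambda}$.

Otherwise use the restoring version. Its gradient norms are at least $w\ge e^{-1}$. Its weak convexity constant is at most $22\vartheta^2/\sigma\le154\Gamma/(400\tau)\le\gamma$.

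If a global minimizer is desired, replace $\Phi$ by $\max\{\Phi,-D\}$ for a large constant $D$. This does not affect the run.

Each pulse will lie inside one layer, other than the layer of the clock. The reference keeps $K$ entries per layer, so its error is always zero. On $W_j$, keeping $k\le K$ entries in the layer of pulse $j$ leaves an error of at least $\vartheta\sqrt{1-k/K}\,\|\nabla f(x_t)\|$. Since $\vartheta=2\theta$,

$$\text{a }\theta\text{-feasible step in }W_j\text{ keeps at least }3K/4\text{ entries in that layer.}\tag{10}$$

**Part (a).** Take $K=\lceil3R\rceil$ and two layers of any size $d\ge NK$. Put the clock in the first layer and all pulses in the second.

When the gradient involves only the clock, $\mathrm{OPT}_t=2$, so accuracy forces $k_2<2R$. On each $W_j$, (10) forces $k_2\ge9R/4$. By Lemma B.2 these situations alternate, giving at least $N$ changes.

**Part (b).** Take $K=\lfloor300R\beta\tau\rfloor+1$ and $K$ layers of any size $d\ge K$. Note that $N\le B\beta'\le K/300$. Put the clock in layer 1, and put pulse $j$ on the first $K$ coordinates of layer $\pi(j)$. Here $\pi$ is a uniformly random injection into $\{2,\dots,K\}$. At every step, $\mathrm{OPT}_t\le2K$.

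Call a profile *heavy* if its cost is at least $K^2/100$. We have $|W_j|\ge T/(\beta\tau)$. Using a heavy profile throughout a single $W_j$ therefore costs more than $3RKT$, which exceeds $R\sum_t\mathrm{OPT}_t$. A profile that is not heavy keeps at least $3K/4$ entries in at most $K/75$ layers.

Condition on the rule's randomness. Let $t_j\ge1$ be the first step whose gradient involves pulse $j$. By Lemma B.2, no later pulse is involved before $t_j$, and the windows $[t_j,\max W_j]$ are disjoint.

The profile $\mathbf c_{t_j-1}$ is determined by $\pi(1),\dots,\pi(j-1)$. To see this, take two injections that agree on these values. As long as the gradients involve only pulses below $j$, the two runs have the same iterates, supported on the clock and these pulses. They therefore evaluate $\nabla\varphi$ at the same points and choose the same profiles.

Call $j$ *lucky* if $\mathbf c_{t_j-1}$ is not heavy and keeps at least $3K/4$ entries in layer $\pi(j)$. Given the earlier values, $\pi(j)$ is uniform on at least $K/2$ layers. So $j$ is lucky with probability at most $2/75$. By Markov's inequality, fewer than $N/2$ pulses are lucky with probability at least $71/75>0.9$.

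Suppose this happens, all steps are $\theta$-feasible, and the total cost is at most $R\sum_t\mathrm{OPT}_t$. If the profile does not change in $[t_j,\max W_j]$, then $\mathbf c_{t_j-1}$ is used throughout $W_j$. It cannot be heavy, so (10) makes $j$ lucky. Hence at least $N/2$ windows contain a change. $\square$

**Proof of Corollary 4(b).** Use the convex version with $B=J=1$, $K=d=\lceil3R\rceil$ and $\sigma=22400/(\theta\beta)$. Then (8) holds.

Some period of the schedule lasts at least $10^6/(\theta\beta)>7\sigma$ units of time. If it starts at step $t_0$, set $s_1=1+\alpha't_0$. By Lemma B.2, this period contains both a step whose gradient involves only the clock and the run $W_1$. As in part (a), no single profile is $(\theta,R)$-accurate at both. $\square$

**Sharpness of Theorem 1.** Use the parameters of Theorem 3 with $K=d=1$, so that each coordinate is its own layer. The algorithm is then exact gradient descent, and any $\alpha=\tau/T\le1/\beta$ is allowed. The gradient direction on $W_j$ is at distance at least $2\theta$ from the clock direction, to which it returns between runs. Every partition as in Theorem 1 therefore has at least $N$ intervals. $\square$
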